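# How Many Scatter Matrices Does Independent Component Analysis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two scatter matrices recover independent sources if their generalized eigenvalues are distinct. Sources of the same distributional type are always tied. We ask whether all other ties can be removed by better or more scatter matrices, and answer at the population level for all continuous scatter functionals. For sources from a continuous $m$-parameter family of types, $m+1$ matrices with the independence property are necessary and sufficient. With only $m$, there are well separated sources none of which is recovered. For unrestricted atomless sources no finite number suffices, and the unavoidable patterns of ties are the partitions of the dimension $p$ into powers of one prime. The least number of matrices that are never all proportional at sources of different types is infinite if $p$ is a prime power, three if $p$ is twice an odd prime power, and two otherwise. The corresponding number for invariant coordinate selection at distributions without affine symmetries is also found for every $p\ge2$.

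**Keywords:** Affine Equivariance, Configuration Space, Identifiability, Independence Property, Invariant Coordinate Selection, Joint Diagonalization, Source Separation.

## 1 Introduction

In the *independent component (IC) model* a random $p$-vector, $p\ge2$, has the form
$$\mathbf x=\mathbf A\mathbf z+\mathbf b ,$$
where $\mathbf A$ is nonsingular and the *sources* $z_1,\dots,z_p$ are independent. Oja, Sirkiä and Eriksson (2006) showed that $\mathbf A$ can be found from two scatter matrices $\mathbf S_1$ and $\mathbf S_2$ with the independence property, provided that the eigenvalues of $\mathbf S_1^{-1}\mathbf S_2$ are distinct.

Say that two sources have the same *type* if one is distributed as an affine function of the other. Such sources give equal eigenvalues for every choice of scatter matrices. We call the sources *different* if no two have the same type. Different sources can also be tied, as happens for FOBI (Cardoso, 1989) when their kurtoses agree. Such a tie looks like an accident of the chosen pair. The natural remedies are to choose a better pair or to diagonalize several scatter matrices jointly (Nordhausen et al., 2012).

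This paper determines what these remedies can achieve when the functionals are continuous. Each shape parameter of the sources costs one more scatter matrix (Theorem 1), and no finite family is guaranteed to recover even one of $p$ different sources. The best possible guarantee depends on the arithmetic of $p$ (Theorem 3). In particular, define
$$\nu(n)=\begin{cases}\infty,& n=1\text{ or }n\text{ is a prime power},\\ 3,& n=2q^a\text{ with }q\text{ an odd prime and }a\ge1,\\ 2,&\text{otherwise.}\end{cases}$$
Then $\nu(p)$ is the least number of continuous scatter matrices that always split $p$ different atomless sources into at least two groups (Theorem 4). For general distributions without affine symmetries, the least number that are never all proportional is $2$ for odd $p$ and $\nu(p/2)$ for even $p$ (Theorem 5).

Section 2 describes the eigenvalues that scatter matrices can have in the IC model. Section 3 contains the main results and ends with a discussion of earlier work. Section 4 gives two examples. Throughout, $q$ is a prime, $\mathbf U$ is an orthogonal matrix, $O(p)$ is the orthogonal group and $\mathfrak S_n$ is the permutation group. We write $\mathrm{Conf}_n(X)$ for the space of $n$-tuples of distinct points of $X$, and $W_n=\{\mathbf w\in\mathbb R^n:\sum w_i=0\}$. If a group $G$ acts orthogonally on $V$, then $\Sigma(V)$ is the unit sphere and $V^G$ is the fixed subspace. Equivariant maps between topological spaces are understood to be continuous.

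## 2 Scatter Matrices and Ties

### 2.1 Definitions

A *scatter functional* is a positive definite matrix $\mathbf S(\mathbf x)$, depending on the law of $\mathbf x$, such that $\mathbf S(\mathbf A\mathbf x+\mathbf b)=\mathbf A\mathbf S(\mathbf x)\mathbf A'$ for nonsingular $\mathbf A$. It has the *independence property* if it is diagonal whenever the components are independent. At independent symmetric components every scatter functional is diagonal, as sign changes show.

We use two notions of continuity. The lower bounds assume the weaker one, and the constructions achieve the stronger one.

* $\mathbf S$ is *continuous* if it is defined at all continuous densities with compact support, and is continuous under uniform convergence of such densities with supports in a fixed compact set. Functionals based on moments are included.
* $\mathbf S$ is *weakly continuous* if it is defined, and continuous under convergence in distribution, on
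$$\mathcal D_p=\{\text{laws with }\Pr(\mathbf t'\mathbf x_1=\mathbf t'\mathbf x_2)<1/2\text{ for all }\mathbf t\ne\mathbf 0\}.$$

Here $\mathbf x_1,\mathbf x_2$ are independent copies of $\mathbf x$. The class $\mathcal D_p$ contains all laws with densities and all IC models with atomless sources.

**Definition 1** *Let $\mathbf S_1,\dots,\mathbf S_k$ be diagonal at $\mathbf z$. The profile of source $i$ is*
$$\mathbf d_i=\left(\frac{[\mathbf S_2(\mathbf z)]_{ii}}{[\mathbf S_1(\mathbf z)]_{ii}},\dots,\frac{[\mathbf S_k(\mathbf z)]_{ii}}{[\mathbf S_1(\mathbf z)]_{ii}}\right).$$
*Sources with equal profiles are tied. A source is recovered if it is tied to no other.*

The profiles depend only on the $p$ types, and permuting the sources permutes the profiles. Note that $\mathbf d_i$ may depend on all the sources.

To justify the terminology, scale $\mathbf z$ so that $\mathbf S_1(\mathbf z)=\mathbf I$. The joint eigenspaces of the matrices $\mathbf S_l(\mathbf x)\mathbf S_1(\mathbf x)^{-1}$ are spanned by the columns of $\mathbf A$ in the tie classes. If $\mathbf U$ mixes only tied sources, then $\mathbf A\mathbf z$ and $\mathbf A\mathbf U\mathbf z$ have the same $k$ scatter matrices. Hence no function of these matrices can separate tied sources. All sources are tied exactly when the $k$ matrices are proportional.

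### 2.2 A Weakly Continuous Standardization

For a law in $\mathcal D_p$ put
$$g(\mathbf t)=\mathrm E\min\{1,(\mathbf t'(\mathbf x_1-\mathbf x_2))^2\},\qquad \mathbf S_0(\mathbf x)^{-1}=\frac{\int\mathbf t\mathbf t'\,(1/2-g(\mathbf t))_+\,d\mathbf t}{\int(1/2-g(\mathbf t))_+\,d\mathbf t}.$$
The function $g$ is continuous, vanishes at $\mathbf 0$, and is nondecreasing along each ray with a limit above $1/2$. By compactness, $g>1/2$ on some sphere about the origin, and hence outside it. Thus $\mathbf S_0$ is well defined, and a change of variables gives affine equivariance.

Convergence in distribution makes $g$ converge uniformly on compact sets, so $\mathbf S_0$ is weakly continuous. If the components are independent, $g$ is even in each coordinate and $\mathbf S_0$ is diagonal. This is the symmetrization argument of Oja et al. (2006).

Next let $\mathbf y=\mathbf S_0(\mathbf x)^{-1/2}\mathbf x$, and let $\boldsymbol\mu$ minimize
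$$\mathrm E\left[\sqrt{1+\|\mathbf y-\boldsymbol\mu\|^2}-\sqrt{1+\|\mathbf y\|^2}\right].$$
This criterion is strictly convex and coercive, and its integrand is bounded and continuous in $\mathbf y$. Therefore the law of the *standardized vector* $\mathbf x^\circ=\mathbf y-\boldsymbol\mu$ depends continuously on that of $\mathbf x$. Moreover,
$$(\mathbf A\mathbf x+\mathbf b)^\circ=\mathbf U\mathbf x^\circ,\qquad \mathbf U=\mathbf S_0(\mathbf A\mathbf x)^{-1/2}\mathbf A\,\mathbf S_0(\mathbf x)^{1/2}\in O(p).$$

Let $\mathcal Z_p$ be the set of standardized laws with the Prokhorov metric. The group $O(p)$ acts on it by isometries. If $\boldsymbol\Phi$ is a continuous map from $\mathcal Z_p$ to the symmetric matrices with $\boldsymbol\Phi(\mathbf U\mathbf y)=\mathbf U\boldsymbol\Phi(\mathbf y)\mathbf U'$, then
$$\mathbf S(\mathbf x)=\mathbf S_0(\mathbf x)^{1/2}\exp\{\boldsymbol\Phi(\mathbf x^\circ)\}\,\mathbf S_0(\mathbf x)^{1/2}\tag{1}$$
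is a weakly continuous scatter functional. The same standardization in one dimension makes the types a metric space $\mathcal T=\mathcal Z_1/\{\pm1\}$, and the type is a continuous function of a law in $\mathcal D_1$.

### 2.3 Which Profiles Can Scatter Matrices Have?

Affine equivariance and the independence property restrict the profiles only through permutations.

**Lemma 1** *Every $\mathfrak S_p$-equivariant map $\mathbf d:\mathcal T^p\to((0,\infty)^{k-1})^p$ gives the profiles of some $k$ weakly continuous scatter functionals with the independence property.*

*Consequently, for every equivariant map $\mathbf c:\mathrm{Conf}_p(\mathcal T)\to(\mathbb R^{k-1})^p$ there are $k$ such functionals which, at different sources, tie $i$ and $j$ exactly when $\mathbf c_i=\mathbf c_j$.*

**Proof** Let $\mathcal I\subset\mathcal Z_p$ consist of the laws of vectors $\mathbf U\mathbf z$, where $\mathbf z$ has independent components. Since $\mathbf S_0$ has the independence property, standardization takes every IC model in $\mathcal D_p$ into $\mathcal I$. On $\mathcal I$ put
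$$\boldsymbol\Phi_l(\mathbf U\mathbf z)=\mathbf U\,\mathrm{diag}(\log d_{1l},\dots,\log d_{pl})\,\mathbf U',\qquad l=1,\dots,k-1,$$
where $\mathbf d$ is evaluated at the types of $z_1,\dots,z_p$.

This does not depend on the representation. Indeed, suppose that $\mathbf V$ is orthogonal and $\mathbf V\mathbf z$ also has independent components. The Darmois–Skitovich theorem says that a source occurring in two independent linear forms is normal (Kagan et al., 1973). So each column of $\mathbf V$ belonging to a nonnormal source has just one nonzero entry. Hence $\mathbf V$ is an orthogonal transformation of the normal sources followed by a signed permutation. Equivariance of $\mathbf d$ gives all normal sources the same profile, and the two representations give the same $\boldsymbol\Phi_l$.

If the laws of $\mathbf U_n\mathbf z_n$ converge in $\mathcal Z_p$, every subsequence has a further subsequence along which $\mathbf U_n$ converges. Along it, $\mathbf z_n$ converges in distribution to a vector with independent components, and the types converge. Thus $\mathcal I$ is closed and $\boldsymbol\Phi_l$ is continuous on it.

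Extend $\boldsymbol\Phi_l$ to $\mathcal Z_p$ by Tietze's theorem, and replace the extension by its Haar average $\int\mathbf U'\boldsymbol\Phi_l(\mathbf U\mathbf y)\mathbf U\,d\mathbf U$. The average is equivariant and is unchanged on $\mathcal I$. Now $\mathbf S_0$ and the $k-1$ functionals (1) have the required properties.

For the second statement, let $\rho$ be the smallest distance between two of the $p$ types. The map $\rho\,\mathbf c/(1+\|\mathbf c\|)$ extends continuously by zero to $\mathcal T^p$. Take its elementwise exponential as $\mathbf d$. *Q.E.D.*

## 3 Independent Component Analysis with $k$ Scatter Matrices

### 3.1 Parametric Source Models

By an *$m$-parameter family* we mean atomless univariate laws $F_{\boldsymbol\theta}$, $\boldsymbol\theta\in[-1,1]^m$, which depend weakly continuously on $\boldsymbol\theta$ and have pairwise distinct types. Source $i$ has law $F_{\boldsymbol\theta_i}$.

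We use the following result of Karasev, Hubard and Aronov (2014) and Blagojević and Ziegler (2014).

**Fact A** *Let $n=q^a$ and $m\ge2$, and let $P$ be a Sylow $q$-subgroup of $\mathfrak S_n$. The vector bundle over $\mathrm{Conf}_n(\mathbb R^m)/P$ with fibre $W_n^{m-1}$ has a nonzero Euler class modulo $q$.*

These papers prove the nonvanishing for $\mathfrak S_n$, with twisted coefficients. Restriction to a Sylow subgroup is injective modulo $q$ by the transfer. For $n=1$ the class is $1$.

**Theorem 1** *Consider sources from an $m$-parameter family.*

*(a) There are $m+1$ weakly continuous scatter functionals with the independence property that recover all sources whenever $\boldsymbol\theta_1,\dots,\boldsymbol\theta_p$ are distinct.*

*(b) Let $k\le m$ scatter functionals be diagonal at all these source vectors and continuous in the parameters. Divide the sources into groups whose sizes are powers of one prime $q$, with $q^0=1$ allowed. Then there are parameters with*
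$$\|\boldsymbol\theta_i-\boldsymbol\theta_j\|_\infty\ge 2/p\qquad\text{for all }i\ne j$$
*at which the sources within each group are tied.*

**Proof** (a) The map from $\boldsymbol\theta$ to the type of $F_{\boldsymbol\theta}$ is a homeomorphism onto a compact subset of $\mathcal T$. By Tietze's theorem, $(2+\theta_1,\dots,2+\theta_m)$ extends to a continuous function of the type with positive coordinates. Use it as the profile of each source in Lemma 1.

(b) The case $m=1$ is trivial, so let $m\ge2$. By repeating a functional we may assume $k=m$. For $(\mathbf v_1,\dots,\mathbf v_p)\in\mathrm{Conf}_p(\mathbb R^m)$ put $\rho=\min_{i\ne j}\|\mathbf v_i-\mathbf v_j\|_\infty$ and
$$\theta_{il}=\frac1p\sum_{h=1}^p\psi\left(\frac{v_{il}-v_{hl}}{\rho}\right),\qquad \psi(t)=\max\{-1,\min\{1,t\}\}.\tag{2}$$
This is an equivariant map into $([-1,1]^m)^p$. Suppose that $v_{il}-v_{jl}\ge\rho$. In the sum for $p(\theta_{il}-\theta_{jl})$, the terms $h=i$ and $h=j$ both equal one, and the other terms are nonnegative. So every value of (2) has the asserted separation.

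Let the group sizes be $n_1,\dots,n_r$, and let $P_t$ be a Sylow $q$-subgroup of $\mathfrak S_{n_t}$. Identify $\mathbb R^m$ with each of $r$ disjoint open boxes. This gives a map
$$X=\prod_t\mathrm{Conf}_{n_t}(\mathbb R^m)\longrightarrow\mathrm{Conf}_p(\mathbb R^m)$$
which is equivariant under $P=\prod_tP_t$. Apply (2), compute the profiles, and subtract from each profile the mean of its group. The result is a $P$-equivariant map $X\to\bigoplus_tW_{n_t}^{m-1}$, that is, a section of the product of the bundles in Fact A. By the Künneth formula, the Euler class of this product is nonzero modulo $q$. The section therefore has a zero, and there every group is tied. *Q.E.D.*

Taking all groups of size $q$, where $q$ divides $p$, gives a model in which *no source is recovered*. Alternatively, one group can have as its size the largest prime power not exceeding $p$, which is $p-o(p)$. If $p$ is a prime power, all $k$ matrices can be made proportional. The separation $2/p$ does not depend on the functionals.

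The theorem also gives the resolution of $k$ scatter matrices for smooth densities. Fix a smooth even density $f_0$ with unit variance, supported in $[-3,3]$ and positive on $[-1,1]$. For $s>0$, let $\mathcal H_s$ contain the even densities $f$ with unit variance and support in $[-3,3]$ for which $f-f_0$ has Hölder $C^s$ norm at most one.

**Corollary 1** *There are $c,C>0$, depending only on $s$ and $f_0$, such that for all $k,p\ge2$:*

*(a) Some $k$ weakly continuous scatter functionals recover all sources from $\mathcal H_s$ whenever the densities are pairwise at least $Ck^{-s}$ apart in the supremum norm.*

*(b) For any $k$ continuous scatter functionals there are sources from $\mathcal H_s$, pairwise at least $c(k\log p)^{-s}$ apart, none of which is recovered.*

**Proof** (a) The class $\mathcal H_s$ is compact in the supremum norm and its members have distinct types. As in Theorem 1(a), we can use as the profile the values of $1+f$ at $k-1$ equally spaced points of $[-3,3]$. By piecewise polynomial interpolation, two members that agree at these points differ by $O(k^{-s})$.

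(b) For $\boldsymbol\theta\in[-1,1]^k$, let $\mathbf u(\boldsymbol\theta)$ list the numbers $\cos(2^j\theta_l)$ and $\sin(2^j\theta_l)$ for $l\le k$ and $0\le j\le\lceil\log_2p\rceil$. This map is injective and has $M=O(k\log p)$ coordinates. If $|\theta_l-\tilde\theta_l|\ge2/p$, then $2^j|\theta_l-\tilde\theta_l|\in[1,2]$ for one of these $j$, so some coordinate of $\mathbf u$ differs by at least $1/2$.

Let $b\ne0$ be smooth and supported in $(0,1)$, with vanishing moments of orders $0$, $1$ and $2$. For a small constant $c_0$, the functions
$$f_0(t)+c_0M^{-s}\sum_{h=1}^Mu_h(\boldsymbol\theta)\,b(M|t|-h+1)$$
form a $k$-parameter family in $\mathcal H_s$. Apply Theorem 1(b) with groups of a prime size dividing $p$. *Q.E.D.*

### 3.2 The Average Cost of Ties

Exact ties may have probability zero when the parameters are random. Near ties can still determine the average error, as the following idealized experiment shows.

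Take an $m$-parameter family with $m\ge3$, and draw the $\boldsymbol\theta_i$ independently and uniformly. Scale the sources so that $\mathbf S_1(\mathbf z)=\mathbf I$, and let $\mathbf x=\mathbf U\mathbf z$ with an independent Haar distributed $\mathbf U$. We observe
$$\mathbf S_l(\mathbf x)+\sigma\mathbf G_l,\qquad l=1,\dots,k,$$
where $0<\sigma\le1/2$ and the $\mathbf G_l$ are independent standard normal elements of the space of symmetric matrices with the Frobenius norm. The risk of an orthogonal estimate $\hat{\mathbf U}$ is $\mathrm E\min_{\mathbf J}\|\hat{\mathbf U}-\mathbf U\mathbf J\|^2$, where $\mathbf J$ runs over the signed permutation matrices.

**Theorem 2** *In this experiment, let the functionals be diagonal at the source vectors, with profiles that are Lipschitz in the parameters. Then every estimate has risk at least a positive constant times*
$$\sigma\ \ (k=2),\qquad \sigma^2\log(1/\sigma)\ \ (k=3),\qquad \sigma^2\ \ (k\ge4).$$
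*The constant does not depend on $\sigma$. Each order is attained by suitable weakly continuous functionals.*

**Proof** Fix the parameters and put $\Delta=\|\mathbf d_1-\mathbf d_2\|$. Let $\mathbf R$ rotate the first two coordinates by $\alpha=\min\{\pi/8,\sigma/\Delta\}$. Under $\mathbf U$ and $\mathbf U\mathbf R$ the means of the observations are $\sqrt2\Delta\sin\alpha\le\sqrt2\sigma$ apart. The two matrices are at distance of order $\alpha$ modulo signed permutations, and both are Haar distributed. The two-point bound shows that the risk is at least a constant times
$$\mathrm E\min\{1,\sigma^2/\Delta^2\}=2\sigma^2\int_\sigma^\infty t^{-3}\Pr(\Delta\le t)\,dt.\tag{3}$$
Since $\Delta$ is bounded, this settles $k\ge4$.

Let $k\le3$. Fix $(\boldsymbol\theta_1+\boldsymbol\theta_2)/2\in[-1/2,1/2]^m$ and $\boldsymbol\theta_3,\dots,\boldsymbol\theta_p$. Then $\mathbf d_1-\mathbf d_2\in\mathbb R^{k-1}$ is an odd function of $\boldsymbol\theta_1-\boldsymbol\theta_2$. By the Borsuk–Ulam theorem, it has a zero on every centred sphere of radius at most one in every $k$-dimensional subspace of $\mathbb R^m$. The Lipschitz condition gives $\Delta\le t$ on a fraction at least $ct^{k-1}$ of that sphere, for $t\le1$. Averaging over subspaces, radii and the fixed parameters gives $\Pr(\Delta\le t)\ge c't^{k-1}$. Insert this in (3).

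For the upper bounds we may assume $k\le4$. Use the profiles $\mathbf d_i=(2+\theta_{i1},\dots,2+\theta_{i,k-1})$. Their smallest distance $\Delta_*$ satisfies $\Pr(\Delta_*\le t)\le Ct^{k-1}$. Fit matrices $\hat{\mathbf U}\hat{\mathbf D}_l\hat{\mathbf U}'$, with $\hat{\mathbf D}_l$ diagonal, to the observations $l\ge2$ by least squares. With $\mathbf V=\hat{\mathbf U}'\mathbf U$, the squared distance of the fit from the truth is
$$\sum_{i,j}V_{ij}^2\|\hat{\mathbf d}_i-\mathbf d_j\|^2\le4\sigma^2\sum_l\|\mathbf G_l\|^2 .$$
For each $i$, at most one $j$ has $\|\hat{\mathbf d}_i-\mathbf d_j\|<\Delta_*/2$. Hence
$$\epsilon:=\sum_i\left(1-\max_jV_{ij}^2\right)\le16\sigma^2\Delta_*^{-2}\sum_l\|\mathbf G_l\|^2 .$$
If $\epsilon<1/2$, the largest entries in the rows of $\mathbf V$ lie in different columns, and the loss is at most $2\epsilon$. The loss never exceeds $4p$. So the risk is at most a constant times (3), with $\Delta_*$ in place of $\Delta$. *Q.E.D.*

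### 3.3 Equivariant Maps

For unrestricted sources there are infinitely many parameters, and proportionality imposes only finitely many equations. One might therefore expect solutions in every dimension. This is false, and three lemmas decide the matter.

For a compact Lie group $G$, let $EG$ be a contractible free $G$-CW complex. Every metrizable free $G$-space admits an equivariant map to $EG$, and $EG$ admits an equivariant map to every contractible $G$-space (see tom Dieck, 1987). We write $\chi$ for the Euler characteristic. Submanifolds may have components of different dimensions.

**Lemma 2** *Suppose that $\Sigma(V)$ contains a closed $G$-invariant smooth submanifold $N$ with $\chi(N)=1$. Then every metrizable free $G$-space admits an equivariant map to $\Sigma(V)$.*

**Proof** Choose an invariant smooth function $\varphi$ on the sphere such that $0$ is a regular value and $\{\varphi\le0\}$ is a tubular neighbourhood of $N$. The vector $\varphi(\mathbf v)\mathbf v+\nabla\varphi(\mathbf v)$ never vanishes, so its direction defines an equivariant self-map $h$ of $\Sigma(V)$.

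By the boundary index formula of Morse (1929), the degree of a nonvanishing field on the boundary of a ball is one minus the total index of its tangential part over the region where the field points inwards. Here that region is $\{\varphi<0\}$. The tangential part $\nabla\varphi$ points out of this region along its boundary, so its index is $\chi(N)$ by the Poincaré–Hopf theorem. Thus $\deg h=0$, and $h$ is null-homotopic as an ordinary map.

Let $E_n$ be the $n$-skeleton of $EG$. An equivariant map on a cell $G\times D^n$ is the same as an ordinary map on the disc $D^n$. Any map from the boundary of a disc to $\Sigma(V)$ extends over the disc after composition with $h$. This has two consequences.

1. If $f:E_n\to\Sigma(V)$ is equivariant, then $h\circ f$ extends to $E_{n+1}$. So there is an equivariant map $f_n$ on every $E_n$.
2. For any two equivariant maps $f,\tilde f$ on $E_n$, the maps $h^{n+1}\circ f$ and $h^{n+1}\circ\tilde f$ are equivariantly homotopic. This follows by induction over the skeleta, using the discs $D^j\times[0,1]$.

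Put $g_n=h^{n+1}\circ f_n$. By the second statement, the restriction of $g_{n+1}$ to $E_n$ is equivariantly homotopic to $g_n$. The homotopy extension property lets us deform $g_1,g_2,\dots$ in turn so that each extends its predecessor. Their union is an equivariant map $EG\to\Sigma(V)$. *Q.E.D.*

**Lemma 3** *A submanifold as in Lemma 2 exists in each of the following cases.*

*(a) $G=\mathfrak S_n$ and $V=W_n^{\nu(n)-1}$, where $\nu(n)<\infty$.*

*(b) $G$ is a finite group whose order has at least two distinct prime divisors, and $V=W_{|G|}^2$, with the coordinates permuted by left multiplication. Here $V^G=\{\mathbf 0\}$.*

**Proof** It suffices to find a finite invariant set with $1+2j|G|$ points for some $j\ge0$. Indeed, the sphere has dimension at least three and contains a small ball whose $|G|$ translates are disjoint and miss this set. A closed surface of genus $j+1$ in the ball, together with its translates, contributes $-2j|G|$ to $\chi$.

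Call an integer *available* if the sphere contains infinitely many orbits of that size. Let $D$ be the greatest common divisor of the available integers. Modulo $2|G|$, every multiple of $D$ is a sum of available integers. It therefore suffices to find a finite invariant set whose size is $1$ modulo $D$. If $D=1$, the empty set will do.

In case (b), each Sylow subgroup is proper and is the stabilizer of infinitely many unit vectors. The indices of these subgroups are available, so $D=1$.

In case (a) with $V=W_n^2$, the tuples taking two values show that $\binom nj$ is available for $0<j<n$. Since $n$ is not a prime power, Lucas' theorem gives $D=1$.

It remains to treat $V=W_n$ with $\nu(n)=2$. Now all multinomial coefficients with at least three parts are available. For a prime $q$, write $n$ as a sum of powers of $q$ according to its base $q$ expansion. The corresponding multinomial coefficient is prime to $q$. If $q$ divides $D$, this sum must therefore have at most two terms. As $\nu(n)=2$, we get
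$$n=q^a+q^b,\qquad a>b\ge0 .$$
By Lucas' theorem, for $0<j<n$ the coefficient $\binom nj$ is $1$ modulo $q$ if $j\in\{q^a,q^b\}$, and $0$ otherwise. The available integer $\binom n{q^a}\binom{q^a}{q^{a-1}}$ is divisible by $q$ exactly once. Hence $D$ is squarefree.

For each prime $q$ dividing $D$, take one orbit of vectors with two values, repeated $q^a$ and $q^b$ times. Different primes give different pairs of multiplicities. So the size of this orbit is $1$ modulo $q$ and $0$ modulo every other prime divisor of $D$. The union of these orbits has size $1$ modulo $D$. *Q.E.D.*

For the opposite direction we use the generalized Sullivan conjecture, which is a theorem of Carlsson (1991) and Lannes (1992).

**Fact B** *If $P$ is a finite $q$-group and $Y$ is a finite $P$-CW complex, the natural map $(Y^P)^\wedge_q\to\mathrm{Map}_P(EP,Y^\wedge_q)$ is a weak homotopy equivalence. Here $(\cdot)^\wedge_q$ is the Bousfield–Kan completion.*

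We need only that completion is a functor, that it comes with a natural map from $Y$, and that it leaves finite sets unchanged.

**Lemma 4** *Let a finite group $G$ act orthogonally on $V$ and act on a contractible space $E$. Let $P\subset G$ be a $q$-group. Suppose that either*

*(a) $G=P$ and $V^P=\{\mathbf 0\}$, or*

*(b) $P$ has index two, and $V^P$ is a line on which the other elements of $G$ act as $-1$.*

*Then every equivariant map $E\to V$ has a zero.*

**Proof** Otherwise there is an equivariant map $EG\to Y=\Sigma(V)$. Using $EG$ as a model of $EP$, we obtain a point of $\mathrm{Map}_P(EG,Y^\wedge_q)$ fixed by $G/P$. In case (a), Fact B says that this space is empty. In case (b), it says that the space has two path components, corresponding to the two points of $Y^P$. By naturality $G/P$ interchanges them, so there is no fixed point. *Q.E.D.*

### 3.4 Nonparametric Source Models

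Choose nonzero smooth even functions $b_1,b_2,\dots$ with disjoint supports, $|b_l|\le f_0$, and $\int b_l(t)\,dt=\int t^2b_l(t)\,dt=0$. For sequences $\mathbf u$ with $|u_l|\le1$ and finitely many nonzero terms, put
$$f_{\mathbf u}=f_0+\sum_lu_lb_l .\tag{4}$$
These are smooth symmetric densities with unit variance, so their types are distinct. They contain an $m$-parameter family for every $m$.

We can now give the main results. The first identifies the best guarantee that finitely many scatter matrices can provide.

**Theorem 3** *(a) Take any finite family of continuous scatter functionals and any partition of $p$ into powers of one prime. There are different sources, with smooth symmetric densities, that are tied within groups of these sizes.*

*(b) There is a finite family of weakly continuous scatter functionals with the independence property such that, for any different atomless sources, the sizes of the tie classes are powers of one prime. The prime may depend on the sources.*

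**Proof** Part (a) is Theorem 1(b) applied to (4).

For (b), let $X=\mathrm{Conf}_p(\mathcal T)$, a metrizable free $\mathfrak S_p$-space. Consider each subgroup $H\subset\mathfrak S_p$ whose order has at least two distinct prime divisors. Lemmas 2 and 3(b) give an $H$-equivariant map $f_H$ from $X$ to a sphere without $H$-fixed points. For $\boldsymbol\tau\in X$ form the finite array
$$\mathbf y(\boldsymbol\tau)=\big(f_H(g\boldsymbol\tau)\big)_{H,\ g\in\mathfrak S_p}.$$
A permutation $\gamma$ acts on such arrays by $(\gamma\mathbf y)_{H,g}=\mathbf y_{H,g\gamma}$, and then $\mathbf y(\gamma\boldsymbol\tau)=\gamma\mathbf y(\boldsymbol\tau)$.

Let $K$ be the stabilizer of $\mathbf y(\boldsymbol\tau)$. If $K$ were one of the subgroups $H$, we would have $\gamma f_K(\boldsymbol\tau)=f_K(\gamma\boldsymbol\tau)=f_K(\boldsymbol\tau)$ for all $\gamma\in K$, which is impossible. So $K$ is a $q$-group for some $q$, possibly trivial.

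Finitely many invariant polynomials separate the orbits of a finite linear group. Hence there is a polynomial map $\pi$ on the arrays whose fibres are the orbits of the permutations fixing the index $1$. Put
$$\mathbf c_i(\boldsymbol\tau)=\pi(g\,\mathbf y(\boldsymbol\tau)),\qquad\text{where }g(i)=1 .$$
This does not depend on the choice of $g$, and $\mathbf c$ is equivariant. We have $\mathbf c_i=\mathbf c_j$ exactly when $g\mathbf y=\tilde g\mathbf y$ for some $g,\tilde g$ with $g(i)=\tilde g(j)=1$. Equivalently, some element of $K$ takes $j$ to $i$. By Lemma 1 there are functionals whose tie classes are the orbits of $K$. Their sizes are powers of $q$. *Q.E.D.*

Suppose that we list the acceptable patterns of tie class sizes, and that splitting a class never makes a pattern unacceptable. By Theorem 3, some finite continuous family always gives an acceptable pattern if and only if the list contains every partition of $p$ into powers of one prime. For example, the best bound on the size of a tie class is exactly the largest prime power not exceeding $p$.

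**Theorem 4** *Any $k<\nu(p)$ continuous scatter functionals are all proportional at some vector of different independent sources with smooth symmetric densities. If $\nu(p)<\infty$, there are $\nu(p)$ weakly continuous scatter functionals with the independence property that are never all proportional at different atomless sources.*

**Proof** If $p$ is a prime power, apply Theorem 3(a) with one group. The case $k=1$ is trivial. For the first claim it remains to consider $k=2$ and $p=2q^a$.

Let $E$ be the infinite Stiefel manifold of $p\times\infty$ matrices with orthonormal rows and finitely many nonzero columns, with the direct limit topology. It is contractible. Give source $i$ the density (4) with $\mathbf u$ equal to row $i$. These sources are different, and their centred profiles define an $\mathfrak S_p$-equivariant map $E\to W_p$.

Let $P$ be generated by the cyclic shifts of the first $q^a$ and of the last $q^a$ indices. Let $G$ be generated by $P$ and the exchange of the two halves. Then $W_p^P$ is spanned by $(1,\dots,1,-1,\dots,-1)'$, and the exchange reverses this vector. Lemma 4(b) gives a zero, at which the two scatter matrices are proportional.

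For the second claim, Lemmas 2 and 3(a) give an equivariant map
$$\mathbf c:\mathrm{Conf}_p(\mathcal T)\to\Sigma(W_p^{\nu(p)-1}).$$
The vectors $\mathbf c_1,\dots,\mathbf c_p$ sum to zero and are not all zero, so they are never all equal. Apply Lemma 1. *Q.E.D.*

### 3.5 Invariant Coordinates outside the IC Model

Two scatter matrices are also used to give coordinates to an arbitrary distribution. This is invariant coordinate selection (Tyler et al., 2009). It gives no preferred subspace when the matrices are proportional, and symmetry can force this for all scatter functionals (Nordhausen and Tyler, 2015).

We therefore call a law *asymmetric* if no affine map other than the identity preserves it. Put $\nu^*(p)=2$ for odd $p$ and $\nu^*(p)=\nu(p/2)$ for even $p$. The independence property is neither assumed nor claimed in the next theorem.

**Theorem 5** *Any $k<\nu^*(p)$ continuous scatter functionals are all proportional at some asymmetric law with a smooth compactly supported density. If $\nu^*(p)<\infty$, there are $\nu^*(p)$ weakly continuous scatter functionals that are never all proportional at an asymmetric law in $\mathcal D_p$.*

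**Proof** Let $V$ be the space of $(k-1)$-tuples of symmetric $p\times p$ matrices with trace zero. The group $O(p)$ acts by conjugation.

*Lower bound.* Let $g_0(\|\mathbf x\|)$ be a smooth compactly supported density that is positive on the unit ball. Choose nonzero smooth functions $\beta_l$ with disjoint compact supports in $(0,1)$, such that $|\beta_l|\le g_0$ and $\int\beta_l(\|\mathbf x\|)\|\mathbf x\|^2d\mathbf x=0$. To a point of the Stiefel manifold $E$ with columns $\mathbf v_1,\mathbf v_2,\dots$ assign the density
$$g_0(\|\mathbf x\|)+\sum_l\beta_l(\|\mathbf x\|)\,\mathbf v_l'\mathbf x .$$
Its mean is zero and its covariance matrix is a multiple of $\mathbf I$. An affine symmetry must therefore be orthogonal, and must then fix every $\mathbf v_l$. These vectors span $\mathbb R^p$, so the law is asymmetric.

The traceless parts of $\mathbf S_1^{-1/2}\mathbf S_l\mathbf S_1^{-1/2}$, $l\ge2$, define an $O(p)$-equivariant map $E\to V$. We need a zero of this map in two cases.

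If $p=2q^a$ with $a\ge0$, identify $\mathbb R^p$ with $\mathbb C^{q^a}$. Let $P_0$ be the $q$-group generated by the cyclic shift of the complex coordinates and by multiplication of single coordinates by $\exp(2\pi i/q^2)$. A real symmetric matrix commuting with these multiplications preserves each coordinate plane and is scalar on it. If it also commutes with the shift, the scalars agree. Thus $V^{P_0}=\{\mathbf 0\}$, and Lemma 4(a) applies for every $k$.

If $p=4q^a$ and $k=2$, let $P=P_0\times P_0$ act on the two halves of $\mathbb R^p$, and adjoin their exchange. Now $V^P$ is spanned by $\mathrm{diag}(\mathbf I,-\mathbf I)$, and Lemma 4(b) applies.

*Upper bound.* Let $k=\nu^*(p)<\infty$. We first find an invariant submanifold $N\subset\Sigma(V)$ with $\chi(N)=1$. For odd $p$, take the normalized matrices $\mathbf v\mathbf v'-\mathbf I/p$ with $\|\mathbf v\|=1$. They form a real projective space of even dimension, which has $\chi=1$.

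For $p=2n$, the fixed space of the torus $T=SO(2)^n$ consists of tuples of diagonal matrices whose entries are repeated in pairs. Identify it with $W_n^{k-1}$. Two of its points are conjugate under $O(p)$ exactly when they differ by a permutation in $\mathfrak S_n$. Take the submanifold $N_0$ constructed in Lemma 3(a), and put $N=O(p)N_0$.

This set is the disjoint union of finitely many orbits and of the product of a closed surface with $O(p)/O(2)^n$. The product is embedded, because the translates of the surface are disjoint and the orbits meet the diagonal tuples orthogonally. A torus action has the same Euler characteristic as its fixed set, so
$$\chi(N)=\chi(N^T)=\chi(N_0)=1 .$$

Let $X\subset\mathcal Z_p$ be the set of asymmetric standardized laws. The group $O(p)$ acts freely on $X$, so Lemma 2 gives an equivariant map $\mathbf c:X\to\Sigma(V)$.

The complement of $X$ is closed. Indeed, every nontrivial subgroup of $O(p)$ has an element outside a fixed neighbourhood of $\mathbf I$, and a limit of such symmetries is a nontrivial symmetry of the limiting law. Multiply $\mathbf c$ by the distance to the complement and extend it by zero. This gives equivariant maps $\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_{k-1}$ on $\mathcal Z_p$ which have trace zero and have no common zero in $X$. Then $\mathbf S_0$ and the functionals (1) are as required. *Q.E.D.*

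### 3.6 Discussion

Ties caused by symmetry, and ties of particular pairs such as that of FOBI, are well known (Oja et al., 2006; Tyler et al., 2009). We know of no earlier result on ties between different sources that covers all continuous scatter functionals. Oja et al. (2006) raised the possibility of extending JADE (Cardoso and Souloumiac, 1993) to general scatter matrices. Theorem 3 shows that joint diagonalization of a fixed finite continuous family cannot always succeed, even when sources of the same type are excluded. It does not apply to JADE itself, whose cumulant matrices are not individually equivariant.

Topological limits of data analysis were studied by Ellis (1991) for plane fitting and by Dym et al. (2024) for canonical forms of point clouds. Corollary 1 is related to the continuous widths of DeVore et al. (1989).

Much of the topology used here is known.

* Equivariant maps of degree zero go back to Conner and Floyd (1959). The failure of Borsuk–Ulam theorems beyond prime powers was studied by Özaydin (1987) and Bartsch (1992).
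* The maps obtained from Lemma 3(a) are due to Avvakumov and Kudrya (2021) for $W_n$ and compact domains, and to Avvakumov et al. (2023) for $W_n^2$ and finite complexes. We gave a proof because we need noncompact domains of infinite dimension, and also the group $O(p)$.
* The roles of odd dimensions and of dimensions $2q^a$ in Theorem 5 have counterparts in work on Dvoretzky's theorem by Burago et al. (2010) and Dol'nikov and Karasev (2011).

The contribution of this paper is the exact reduction of the statistical questions to equivariant maps, and the matching upper and lower bounds that follow.

Except for Theorem 2, the results concern population values. In Theorem 2 the noise level $\sigma$ stands for the inverse square root of the sample size, but the errors of actual scatter estimates may have a different covariance structure. The constructions are existence proofs, and we make no claim about their computation or breakdown points.

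## 4 Two Examples

### 4.1 Three Beta Sources

Let $p=3$, and let the sources have beta distributions with $(\alpha,\beta)\in[2,4]\times[6,9]$. This is a two-parameter family. With $s=\alpha+\beta$, the excess kurtosis vanishes on the curve
$$\alpha\beta=\frac{s^2(s+1)}{5s+6},$$
which passes close to $(2.69,7.31)$. At any three points of this curve the two matrices of FOBI are proportional.

By Theorem 1(b), changing the matrices can only move this failure. Every pair that has the independence property and is continuous in the parameters is proportional at some three beta sources. These can be chosen so that any two differ by at least $2/3$ in $\alpha$ or at least $1$ in $\beta$. By Theorem 1(a), three suitable scatter matrices recover every triple of different sources from the family.

### 4.2 Six Unrestricted Sources

Let $p=6$. Every finite continuous family has different sources that are tied within groups of sizes $4+2$, and likewise for $3+3$ and $5+1$. Every continuous pair ties all six sources in some model.

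A suitable triple never ties six different atomless sources. In Lemma 3 the available orbit sizes include $6$, $15$ and $20$. Take one orbit of each of the first two sizes, $71$ orbits of the third, and the $720$ translates of a surface of genus two. Then
$$\chi(N)=6+15+71\cdot20-2\cdot720=1 .$$
This guarantee depends on the IC model. Since $\nu^*(6)=\nu(3)=\infty$, every finite continuous family is proportional at some asymmetric six-variate law. In dimensions five and seven, a suitable pair is never proportional at an asymmetric law with a density.
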